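# Rare Refusals Break the $T^{2/3}$ Barrier in Strategyproof Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that personalizes a service relies on what users say about themselves, and users can lie to escape exploration. Strategyproof algorithms remove this incentive, but they are known to suffer $\Omega(T^{2/3})$ worst-case regret. We show that this barrier depends on the requirement that every user be served. Suppose there are $K$ actions, rewards lie in $[0,1]$, the mean reward is one of $N$ known functions, and the system may refuse service, which yields reward zero. We construct one fixed menu of lotteries from which self-interested agents explore at a nearly optimal rate. The resulting algorithm is exactly strategyproof, uses no money, hides no data, and allows infinitely many contexts. We then determine the full tradeoff between regret and refusals. Let $D=K\log N$ and $W_0=D^{2/3}T^{1/3}$, and assume $N\ge\max\{2,\log^2T\}$ and $T\ge2D$. For Bayesian agents, binary rewards and at most $W$ expected refusals, the optimal regret under the worst prior is, up to universal constants,

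$$\sqrt{DT\log(T/D)}+\frac{DT}{W+W_0}\log\Big(e+\frac{W}{W_0}\Big).$$

For $d$-dimensional linear models, the same tradeoff holds with $D=Kd$, up to logarithmic factors. With finitely many types of known frequencies and unique optimal actions, a gated variant also has polylogarithmic problem-dependent regret. Finally, in the original linear model with ridge estimates, we obtain $\widetilde O(\sqrt T)$ regret without refusals whenever a known fallback lottery is suboptimal by a constant for every type.

## 1 Introduction

Many learning systems serve a stream of people who each appear once and describe their own needs. An LLM router chooses a model from a user's description of a task, and a clinic chooses a treatment from reported symptoms. To learn, the system must sometimes assign an action that currently looks inferior. A user who can predict this may describe herself as someone on whom the system does not experiment. Her lie removes a sample that the system needed and adds a mislabeled one.

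Hu & Duan (2025) formalized this problem as a contextual bandit with private contexts, in which agents see the history and evaluate actions by a public estimate. They obtained logarithmic problem-dependent regret for two types. Anonymous (2026), the starting point of this paper, proved that strategyproof algorithms incur $\Omega(T^{2/3})$ worst-case regret. Their algorithm CGT-UCB matches this exponent for finitely many types and also has polylogarithmic problem-dependent regret. They left infinite type spaces open. In terms of $T$, their lower bound says that no strategyproof algorithm improves on uniform exploration in the worst case.

Neighboring lines of work use stronger instruments. Incentivized exploration conceals the history from agents (Kremer et al., 2014; Immorlica et al., 2019; Ramalingam et al., 2026) or pays them (Frazier et al., 2014). Pay-per-click auctions have their own $T^{2/3}$ barrier (Babaioff et al., 2014), which randomized mechanisms with payments overcome (Babaioff et al., 2015). Kleine Buening et al. (2024) discipline strategic arms by threatening future exclusion, which has no force against an agent who appears once.

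Many platforms have a simpler instrument: they can decline a request. A router, for example, can drop a query. Deliberately discarding value is a known substitute for money in static mechanism design (Hartline & Roughgarden, 2008; Cole et al., 2013; Fotakis et al., 2016), where it typically costs a constant or logarithmic factor of welfare. A learner can afford only a vanishing loss, and a refusal brings neither reward nor information. We therefore ask:

*Can a strategyproof learner reach square-root regret by occasionally refusing service, and how many refusals does each level of regret require?*

**Table 1:** Regret bounds. $M$ is the number of types, $\beta_{\min}$ the smallest type probability, and $\Delta_{\min}$ the smallest positive gap. Rows 1–3 use sub-Gaussian linear rewards, ridge estimates and no refusals. Rows 4–6 use the model of Section 2, with refusals.

| Method / lower bound | Problem-independent | Problem-dependent† |
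|---|---|---|
| Lower bound (Anonymous, 2026) | $\Omega(\min\{M,d\}^{2/3}T^{2/3})$ | |
| CGT-UCB (Anonymous, 2026) | $\widetilde O(M^{1/3}d^{2/3}T^{2/3})$ | $O\big(\frac{Md^2\log^2T}{\beta_{\min}\Delta_{\min}^2}\big)$ |
| LBR with an $s$-suboptimal fallback (Thm. 6) | $\widetilde O(\sqrt{KdT/s})$ | |
| LBR and lower bound, $N$ functions‡ (Thm. 3) | $\Theta\big(\sqrt{KT\log N\,\log\frac{T}{K\log N}}\big)$ | |
| LBR and lower bound, linear‡ (Thm. 3) | $\widetilde\Theta(\sqrt{KdT})$ | |
| Gated LBR, linear† (Thm. 4) | $O(\sqrt{KdT}\log T)$ | $O\big(\frac{Kd\log^2T}{\beta_{\min}\Delta_{\min}}\big)$ |

†Finitely many i.i.d. types with known probabilities. Problem-dependent bounds also assume unique optimal actions. ‡Bayesian regret under the worst prior, in the parameter range of Theorem 3.

We make three contributions.

- **A lower bound on regret and refusals.** Section 3 shows that every large improvement on the $T^{2/3}$ rate requires a quantified number of refusals. It also shows that, even with unlimited refusals, strategyproofness costs a factor $\sqrt{\log(T/(K\log N))}$ over the non-strategic rate $O(\sqrt{KT\log N})$ of Foster & Rakhlin (2020), provided $N\ge\log^2T$.
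- **An optimal menu.** Section 4 introduces Log-Barrier Rationing (LBR). Its menu depends on two scalars, and not on the data, the features or the type distribution. LBR matches the lower bound at every refusal budget, up to constants for finite classes and up to logarithms for linear classes.
- **Weaker assumptions.** Section 5 shows that the same menu works when Bayesian agents hold arbitrary private information about the rewards. It also replaces refusal by an inferior fallback lottery in the model of Anonymous (2026).

## 2 Problem Formulation

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$ be the actions, and let $\mathcal M$ be a possibly infinite set of types. A known class $\mathcal G$ of functions $\mathcal M\times\mathcal K\to[0,1]$ contains the mean reward function $f^*$. The system may also refuse service, denoted $\bot$. A refusal gives reward $0$, and we set $f(m,\bot)=0$ for every $f$.

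A *lottery* is a vector $q\in\mathbb R_{\ge0}^K$ with $\sum_aq_a\le1$. It refuses with probability $w(q)=1-\sum_aq_a$. For a vector $v$ we write $\bar v=\max_av_a$.

In round $t$, an agent with private type $I_t$ reports $I'_t$. The system draws $A_t$ from the lottery $\pi(I'_t\mid\mathcal F_t)$, where $\mathcal F_t=(I'_s,A_s,r_s)_{s<t}$ is the public history. The reward $r_t\in[0,1]$ has conditional mean $f^*(I_t,A_t)$. The type $I_t$ is drawn from a distribution $\boldsymbol\beta_t$ that may depend arbitrarily on $\mathcal F_t$. This covers both i.i.d. and adversarial arrivals.

Let $\ell(y,r)=y^r(1-y)^{1-r}$, with $0^0=1$. The class $\mathcal G$ has *complexity* $H$ if it carries a probability measure $\mu$ such that

$$\int\prod_{s}\ell(g(m_s,a_s),r_s)\,\mu(dg)\ \ge\ e^{-H}\prod_{s}\ell(f(m_s,a_s),r_s)\tag{1}$$

for every $f\in\mathcal G$ and every sequence of at most $T$ observations. There are two main examples.

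- A class of at most $N$ functions has complexity $H=\log N$, with $\mu$ uniform.
- A *linear class* consists of functions $\langle\phi(m,a),\theta\rangle\in[0,1]$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^d$. It has complexity $H=1+d\log(T+1)$ (Lemma 4).

In the **frequentist** model, $f^*$ is fixed. The public estimate is the exponentially weighted average

$$\hat f_t=\int f\,\mu_t(df),\qquad \mu_t(df)\propto\mu(df)\prod_{s<t}\ell(f(I'_s,A_s),r_s).\tag{2}$$

In the **Bayesian** model, $f^*$ is drawn from an arbitrary common prior on $\mathcal G$ and rewards are binary. The public estimate is the posterior mean $\hat f_t=\mathbb E[f^*\mid\mathcal F_t]$.

**Strategic reporting.** Each agent maximizes her estimated reward. We use the incentive constraint of Hu & Duan (2025) and Anonymous (2026). As they do, we assume that an agent reports truthfully when this is optimal.

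**Definition 1** (Strategyproofness). *A policy is strategyproof if, for all $t$, all histories, and all $m,m'\in\mathcal M$,*
$$\langle\pi(m\mid\mathcal F_t),\hat f_t(m,\cdot)\rangle\ \ge\ \langle\pi(m'\mid\mathcal F_t),\hat f_t(m,\cdot)\rangle .$$

**Definition 2** (Regret and refusals). *Let*
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal K}f^*(I_t,a)-f^*(I_t,A_t)\Big),\qquad W_T=\mathbb E\sum_{t=1}^T\mathbf 1\{A_t=\bot\}.$$
*In the Bayesian model, both expectations include the prior, and the regret is written $\mathrm{BR}_T$. Let $\mathfrak R_N(W)$ be the supremum, over Bayesian instances with i.i.d. types and $|\mathcal G|\le N$, of the infimum of $\mathrm{BR}_T$ over strategyproof policies with $W_T\le W$. Define $\mathfrak R^{\rm lin}_d(W)$ in the same way for $d$-dimensional linear classes.*

A refused agent contributes her entire optimal reward to the regret.

## 3 A Lower Bound on Regret and Refusals

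For a size parameter $D>0$, define

$$R_0=D^{1/3}T^{2/3},\qquad W_0=D^{2/3}T^{1/3}.\tag{3}$$

Then $R_0W_0=DT$. With $D=K\log N$, the quantity $R_0$ is the regret scale of uniform exploration. Our first theorem gives the cost of improving on it by a factor $u$. The proof is in Appendix A.

**Theorem 1.** *There are universal constants $c>0$ and $u_0\ge e$ with the following property. Let $K,N\ge2$, $D=K\log N$, $T\ge D$ and $u\ge u_0$. There is a Bayesian instance, with finitely many i.i.d. types and $|\mathcal G|\le N$, on which every strategyproof policy with $\mathrm{BR}_T\le R_0/u$ satisfies*
$$\min\{W_T,\mathrm{BR}_T\}\ \ge\ c\,W_0\,u\,\min\{\log u,\sqrt N\}.$$

As in Anonymous (2026), the instance has hard types who would like to imitate a common easy type. Three further features make the bound tight.

1. The hard types have geometrically increasing gaps. Each scale must be deterred from imitating the next, and these deterrents add up as refusals for the easy type. This is the envelope argument of Myerson (1981), and it produces the factor $\log u$.
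2. Each hard type slightly dislikes the one action that is informative for her. The system therefore cannot target that action, which produces the factor $K$.
3. The alternatives differ from a null model by independent signs. Detecting that any alternative holds then takes information of order $\log N$.

## 4 Log-Barrier Rationing

Letting each agent take her favorite lottery from a common menu is automatically strategyproof. The difficulty is to make the favorite lotteries explore well. Our menu charges a price for concentrated lotteries, paid as a probability of refusal.

Fix $\eta\in(0,1)$ and $p\in[\eta,1]$. Put $\tau=\eta/p$ and $\omega=p\eta\log(p/\eta)$. Define

$$\psi(x)=x+\frac\eta K\log\frac1{Kx},\qquad \mathcal Z=\Big\{z\in[\tau/K,\infty)^K:\ \sum_a\psi(z_a)\le1\Big\}.$$

The menu is

$$\mathcal Q_{\eta,p}=\{(1-p)e_b+pz:\ b\in\mathcal K,\ z\in\mathcal Z\}.\tag{4}$$

For $v\in\mathbb R^K$ with $\bar v>0$, let

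$$z_a(v)=\max\Big\{\frac\tau K,\ \frac{\eta}{K}\cdot\frac{\lambda}{\lambda-v_a}\Big\},\qquad\text{where }\lambda\in\Big(\bar v,\frac{\bar v}{1-\eta}\Big]\text{ solves }\sum_a\psi(z_a(v))=1.\tag{5}$$

If $\bar v=0$, let $z(v)=z(v')$ with $v'_a=\mathbf 1\{v_a=0\}$. Finally, let $q(v)=(1-p)e_b+pz(v)$, where $b$ is the first maximizer of $v$.

> **Algorithm 1** Log-Barrier Rationing (LBR)
>
> **Require:** parameters $\eta$ and $p$.
>
> For $t=1,\dots,T$:
> 1. Receive the report $I'_t$ and set $v=\hat f_t(I'_t,\cdot)$.
> 2. Solve the monotone scalar equation in (5) and form $q(v)$.
> 3. Play each action $a$ with probability $q_a(v)$, and refuse with the remaining probability.
> 4. Observe $r_t$ and update the public estimate.

At $p=\eta$, LBR is $\varepsilon$-greedy and never refuses. At $p=1$, it is a scale-invariant form of inverse gap weighting. That sampling rule is due to Abe & Long (1999) and Foster & Rakhlin (2020), and its log-barrier form to Foster et al. (2020). Foster & Krishnamurthy (2021) paired a rescaled version with logarithmic loss. Those algorithms have no incentive guarantee. The next lemma shows that (5) is an agent's own best response. Proofs for this section are in Appendix B.

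**Lemma 1.** *Every element of $\mathcal Z$ is a lottery. For every $v$ with $\bar v\ge0$, the vector $z=z(v)$ is well defined, maximizes $\langle\cdot,v\rangle$ over $\mathcal Z$, and satisfies*
$$w(z)\le\eta\log\frac1\tau,\qquad z_a(\bar v-v_a)\le\frac\tau K\max\{\bar v,\ \bar v-v_a\}\quad\text{for all }a.\tag{6}$$

Refusal is a weak threat to an agent who expects little from every action. However, a reward in $[0,1]$ with a small mean also has a small variance, so observations of such an agent are more precise. The two effects cancel when estimation error is measured by

$$h(q;f,v)=\sum_aq_a\big(\sqrt{f_a}-\sqrt{v_a}\big)^2 .$$

For a reward function $f$, define
$$\mathrm{err}_t(f)=\int h\big(\pi(m\mid\mathcal F_t);f(m,\cdot),\hat f_t(m,\cdot)\big)\,\boldsymbol\beta_t(dm).$$

**Theorem 2.** *For any $[0,1]$-valued public estimates, LBR is strategyproof. Each agent is refused with probability at most $\omega$, and her estimated reward is at least $1-\eta-\omega$ times that of her favorite action. Moreover,*
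$$R_T\ \le\ (3\eta+\omega)T+\frac{2K}{p\eta}\,\mathbb E\sum_{t=1}^T\mathrm{err}_t(f^*),\tag{7}$$
*and the same bound holds for $\mathrm{BR}_T$. In both models of Section 2, $\mathbb E\sum_t\mathrm{err}_t(f^*)\le H$. In particular, if $D=KH>0$ and $T\ge2D$, then $p=1$ and $\eta=\sqrt{D/(T\log(eT/D))}$ give regret $O\big(\sqrt{DT\log(T/D)}\big)$.*

The bound does not involve the number of types or their frequencies. Under the last tuning, each agent's refusal probability is $\widetilde O(\sqrt{D/T})$. Varying $p$ gives the whole tradeoff, which is our main result.

**Theorem 3.** *Let $K\ge2$ and $W\ge0$, and define $W_0$ by (3).*

*(a) If $N\ge\max\{2,\log^2T\}$, $D=K\log N$ and $T\ge2D$, then, with universal constants,*
$$\mathfrak R_N(W)=\Theta\bigg(\sqrt{DT\log\frac TD}+\frac{DT}{W+W_0}\log\Big(e+\frac W{W_0}\Big)\bigg).\tag{8}$$

*(b) If $d\ge2$, $D=Kd$ and $T\ge D$, then, up to factors polylogarithmic in $T$,*
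$$\mathfrak R^{\rm lin}_d(W)=\widetilde\Theta\Big(\sqrt{DT}+\frac{DT}{W+W_0}\Big).$$

*LBR attains both upper bounds, with parameters that depend only on $K$, $H$, $T$ and $W$.*

Formula (8) has three regimes. Up to order $W_0$ refusals, the regret stays at order $D^{1/3}T^{2/3}$. Beyond that, regret times refusals is of order $DT\log(e+W/W_0)$. Once $W$ reaches order $\sqrt{DT\log(T/D)}$, the regret has that same order, and further refusals do not improve it. Part (b) shows that polynomial dependence on $K$ is unavoidable for worst-case priors when the number of types is unrestricted, even for $d=2$.

On easy instances, rationing should eventually stop. We adapt the idea of a confidence gate from Anonymous (2026). Suppose types are i.i.d. from a known distribution on a finite set, with smallest probability $\beta_{\min}>0$. Put

$$\Lambda=\log(eT),\qquad H'=H+2\Lambda,\qquad \mathcal C_t=\Big\{f\in\mathcal G:\sum_{s<t}\mathrm{err}_s(f)\le H'\Big\}.$$

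Call round $t$ *closed* if, for each type, all functions in $\mathcal C_t\cup\{\hat f_t\}$ have the same unique best action. Otherwise call it *open*. **Gated LBR** plays greedily in closed rounds. In the $i$-th open round, it runs LBR with $p=1$ and
$$\eta_i=\min\Big\{\tfrac12,\sqrt{KH'/(i\Lambda)}\Big\}.$$
We make no claim that the gate is efficiently computable for a general class.

**Theorem 4.** *In the frequentist model with finitely many i.i.d. types of known probabilities, gated LBR is strategyproof and $R_T\le12\sqrt{KH'T\Lambda}+1$. If each type has a unique optimal action and $\Delta_{\min}$ is the smallest positive gap, then also*
$$R_T=O\Big(\frac{KH'\Lambda}{\beta_{\min}\Delta_{\min}}\Big).$$

## 5 Private Beliefs and Fallback Lotteries

**Privately informed agents.** An agent may know more about the rewards than the public history reveals. Because the menu does not depend on any estimate, the system can simply let her choose from it.

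In the Bayesian model, let agent $t$ also observe a signal $\Xi_t$. It may be arbitrarily correlated with $f^*$, her type and the past. Given $f^*$, $I_t$ and $A_t$, her reward is still a fresh Bernoulli draw. She picks a lottery from $\mathcal Q_{\eta,p}$ and separately states her type. The statement does not affect her lottery, so truthfulness is weakly dominant. Proofs for this section are in Appendix C.

**Theorem 5.** *Let $v_t=\mathbb E[f^*(I_t,\cdot)\mid\mathcal F_t,I_t,\Xi_t]$. It is optimal for agent $t$ to pick $q(v_t)$ and state her true type. If all agents do so, then for every prior and every signal structure,*
$$\mathrm{BR}_T\le(3\eta+\omega)T+\frac{2KH}{p\eta},\qquad W_T\le\omega T.$$

**No refusals.** In a clinical trial, refusal may be unacceptable, and an untreated patient need not have reward zero. We therefore return to the frequentist model of Anonymous (2026), where every agent receives an action. There, $f^*(m,a)=\langle\phi(m,a),\theta^*\rangle$ with $\|\phi(m,a)\|_2\le1$ and $\|\theta^*\|_2\le L/2$. The noise is conditionally $\sigma$-sub-Gaussian. The public estimate is ridge regression, with regularization $\lambda_0\ge1$. We still allow arbitrary types and arrivals.

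Fix a probability vector $o$ on $\mathcal K$, such as a control arm or the uniform distribution. Given the estimated rewards $v$ of a report, *LBR with fallback $o$* takes $p=1$ and plays

$$q=z+w(z)\,o,\qquad\text{where } z=z\big(v-\langle o,v\rangle\mathbf 1\big).\tag{9}$$

**Theorem 6.** *Let $\eta\le1/2$. LBR with fallback $o$ is strategyproof and never refuses. Suppose that, for some $s>0$,*
$$\max_af^*(m,a)-\langle o,f^*(m,\cdot)\rangle\ge s\qquad\text{for all }m\in\mathcal M.\tag{10}$$
*Then, with $H_2=\lambda_0L^2/2+2\sigma^2d\log(1+T/(\lambda_0d))$,*
$$R_T\le6LT\eta\log\frac e\eta+\frac{16KH_2}{\eta s}.$$
*For fixed $L,\sigma,\lambda_0$, the choice $\eta=\min\{1/2,\sqrt{Kd/(sT)}\}$ gives $R_T=\widetilde O(\sqrt{KdT/s})$.*

Condition (10) allows arbitrarily small gaps between the leading actions. For uniform $o$, it excludes only types that are nearly indifferent among *all* actions. The hard types in the lower bound of Anonymous (2026) are of this kind. They have $s$ of order $T^{-1/3}$, where Theorem 6 also gives $T^{2/3}$.

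## 6 Conclusion

With rewards in $[0,1]$ and the option to refuse service, exact strategyproofness is compatible with $\widetilde O(\sqrt T)$ regret on arbitrary type spaces. For Bayesian agents and finite classes with $N\ge\log^2T$, we determined the worst-case tradeoff between regret and refusals up to universal constants. One family of fixed menus attains all of it.

Our lower bounds concern agents who use the posterior mean under a worst-case prior. We do not claim them for every public estimator. Two questions remain open: the exact logarithmic factors for linear classes, and the analogous tradeoff for agents who stay for several steps and can misreport an evolving state.

## A Deferred Details for Section 3

### A.1 The instance

Put $R=R_0/u$ and $k=K-1$. Define

$$n=\lfloor\sqrt{N-1}\rfloor,\qquad J=\min\{n,\lfloor\tfrac12\log_2u\rfloor\},\qquad \Delta_j=2^{j-1}\cdot\frac{1344R}{T}\quad(1\le j\le J).$$

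Since $T\ge D$, we have $R/T\le1/u$. For $u_0$ large enough, $J\ge1$ and
$$\Delta_J\le672\sqrt u\,R/T\le1/16 .$$

**Types.** The hard types are the triples $(j,a,\xi)\in[J]\times[k]\times\{\pm1\}^n$. Scale $j$ has total probability $\beta_j=2^{-j-1}$, and $(a,\xi)$ is uniform within it. Thus $\beta_j\Delta_j=\Delta_1/4$. One easy type, denoted $\circ$, has the remaining probability, which is at least $1/2$.

**Rewards.** The null function $f_0$ gives action $K$ mean $1/2$ for every type. For $b\le k$, it gives

$$f_0(\circ,b)=\tfrac14,\qquad f_0((j,a,\xi),b)=\tfrac12-\Delta_j-\Delta_j\mathbf 1\{b=a\}.$$

For $j\in[J]$ and $i\in[n]$, the alternative $f_{j,i}$ agrees with $f_0$ except that, for all $a$ and $\xi$,

$$f_{j,i}((j,a,\xi),a)=\tfrac12-2\Delta_j+3\Delta_j\xi_i .$$

There are $1+Jn\le N$ functions, and all means lie in $(0,1)$. The prior puts mass $20/21$ on $f_0$ and spreads the rest uniformly.

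Let $\mathbb P_0$ and $\mathbb P_{j,i}$ be the laws of the history under these functions, and let $\bar{\mathbb P}_j=\frac1n\sum_i\mathbb P_{j,i}$. Let $L^{j,i}_t$ be the likelihood ratio of $\mathbb P_{j,i}$ to $\mathbb P_0$ on $\mathcal F_t$, and let $\bar L^j_t=\frac1n\sum_iL_t^{j,i}$.

### A.2 Proof of Theorem 1

Fix a strategyproof policy with $\mathrm{BR}_T\le R$. Under $f_0$, its expected regret is at most $1.05\,\mathrm{BR}_T$, and its expected number of refusals is at most $1.05\,W_T$.

The posterior odds against $f_0$ equal $\frac1{20J}\sum_j\bar L^j_t$. This is a nonnegative $\mathbb P_0$-martingale that starts at $1/20$. Let $\mathcal E_t$ be the event that these odds are below $1/2$. The maximal inequality gives

$$\mathbb P_0\Big(\bigcap_{t\le T}\mathcal E_t\Big)\ge\frac9{10}.\tag{11}$$

**Step 1: consequences of strategyproofness.** Fix a history $\mathcal F_t$. Let $\mathcal Q_t$ be the finite set of lotteries assigned to the possible reports, and let $q_t^\circ$ be the easy type's lottery. Define

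$$y(q)=\sum_{b\le k}q_b,\qquad \Phi(x)=\min_{q\in\mathcal Q_t}\Big\{\tfrac12w(q)+x\,y(q)\Big\}\quad(x\ge0).$$

Let $q^j$ attain the minimum at $x=\Delta_j$, and put $y_{j,t}=y(q^j)$. Evaluating $q^j$ at $x=\Delta_j/2$ gives
$$\Phi(\Delta_j)-\Phi(\Delta_j/2)\ge\tfrac12\Delta_jy_{j,t}.$$
These differences telescope, and $\Phi\ge0$. Hence

$$\sum_j\Delta_jy_{j,t}\le2\Phi(\Delta_J)\le w(q^\circ_t)+2\Delta_Jy(q_t^\circ).\tag{12}$$

On $\mathcal E_t$, the alternatives have total posterior mass below $1/3$. Type $(j,a,\xi)$ then values a lottery $q$ at

$$\tfrac12-\big[\tfrac12w(q)+\Delta_jy(q)\big]-\Delta_j\zeta q_a,\qquad\text{where }\zeta=1-3\sum_i\Pr(f^*=f_{j,i}\mid\mathcal F_t)\,\xi_i>0.$$

She weakly prefers her own lottery to $q^j$, while $q^j$ minimizes the bracket. Therefore, on $\mathcal E_t$,

$$\pi_a((j,a,\xi)\mid\mathcal F_t)\le q^j_a\qquad\text{for all }j,a,\xi.\tag{13}$$

The right side does not depend on $\xi$.

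**Step 2: information about one scale.** We use a sequential form of the second-moment method for mixtures (Ingster & Suslina, 2003). Fix $j$ and put $\varrho=1/2-2\Delta_j\in[3/8,1/2]$.

Call round $t$ *informative* if $I_t=(j,a,\xi)$ and $A_t=a$ for some $a$ and $\xi$. In such a round,

$$L_{t+1}^{j,i}=L_t^{j,i}(1+\xi_iY_t),\qquad Y_t=\frac{3\Delta_j(r_t-\varrho)}{\varrho(1-\varrho)}.$$

In other rounds the ratios do not change, and we put $Y_t=0$. Under $\mathbb P_0$, given the history, type and action, $Y_t$ has mean zero and second moment at most $40\Delta_j^2$.

For uniform $\xi$ and any $x\in\mathbb R^n$, we have $\mathbb E\langle x,\xi\rangle^2=\|x\|_2^2$. With (13), this gives, on $\mathcal E_t$ and for $\mathcal F_t$-measurable $x$,

$$\mathbb E_0\big[\langle x,\xi\rangle^2Y_t^2\mid\mathcal F_t\big]\le\iota_{j,t}\|x\|_2^2,\qquad \iota_{j,t}:=\frac{40\beta_j\Delta_j^2y_{j,t}}k=\frac{10\Delta_1\Delta_jy_{j,t}}k.\tag{14}$$

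Let $B=\log(1+n/100)$ and $S_t=\sum_{s<t}\iota_{j,s}$. Note that $S_{t+1}$ is $\mathcal F_t$-measurable. Let $t_j$ be the first $t\le T$ at which $\mathcal E_t$ fails or $S_{t+1}>B$, and let $t_j=T+1$ if there is none. This is a stopping time, and $S_{t_j}\le B$. Define

$$Z_t=(\bar L^j_t-1)^2+(e^{B-S_t}-1)P_t,\qquad P_t=\frac1{n^2}\sum_i(L_t^{j,i})^2.$$

Let $t<t_j$. Apply (14) to $x=(L^{j,i}_t/n)_i$ and to each coordinate vector. This gives

$$\mathbb E_0[Z_{t+1}\mid\mathcal F_t]\le(\bar L_t^j-1)^2+\big[\iota_{j,t}+(1+\iota_{j,t})(e^{B-S_{t+1}}-1)\big]P_t\le Z_t,$$

where the last step uses $(1+\iota)e^{-\iota}\le1$. By optional stopping,
$$\mathbb E_0(\bar L^j_{t_j}-1)^2\le\mathbb E_0Z_{t_j}\le Z_1=\frac{e^B-1}n=\frac1{100}.$$
Since $\mathbb E_0\bar L^j_{t_j}=1$, every event $G\subseteq\{t_j=T+1\}$ determined by the history satisfies

$$\mathbb P_0(G)-\bar{\mathbb P}_j(G)=\mathbb E_0\big[(1-\bar L^j_{t_j})\mathbf 1_G\big]\le\tfrac12\mathbb E_0|1-\bar L^j_{t_j}|\le\tfrac1{20}.\tag{15}$$

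**Step 3: the scales must be explored.** Let $x_{j,t}$ be the average of $\pi_a((j,a,\xi)\mid\mathcal F_t)$ over $(a,\xi)$. Under $f_0$, the conditional regret of round $t$ is at least $2\beta_j\Delta_jx_{j,t}=\Delta_1x_{j,t}/2$. Hence $\mathbb E_0\sum_tx_{j,t}\le2.1R/\Delta_1=T/640$, and

$$\mathbb P_0\Big(\sum_tx_{j,t}>T/4\Big)\le\frac1{160}.\tag{16}$$

Under $f_{j,i}$, a type $(j,a,\xi)$ with $\xi_i=1$ loses at least $\Delta_j$ unless she receives $a$. The conditional regret of round $t$ is therefore at least $\frac{\Delta_1}4(\frac12-x_{j,t})$. On the event

$$G_j=\{t_j=T+1\}\cap\Big\{\sum_tx_{j,t}\le T/4\Big\},$$

the conditional regrets sum to at least $\Delta_1T/16=84R$. Consequently,
$$R\ge\mathrm{BR}_T\ge\frac{84R}{21J}\sum_j\bar{\mathbb P}_j(G_j).$$
By (15), $\frac1J\sum_j\mathbb P_0(G_j)\le\frac14+\frac1{20}=0.3$.

If $G_j$ fails, then some $\mathcal E_t$ fails, or $\sum_tx_{j,t}>T/4$, or $\sum_t\iota_{j,t}>B$. By (11) and (16), the last event has $\mathbb P_0$-probability at least $0.7-0.1-1/160>1/2$ on average over $j$. Thus

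$$\sum_{j,t}\mathbb E_0\,\iota_{j,t}\ge JB/2.\tag{17}$$

**Step 4: the easy type pays.** Let $V=\min\{W_T,\mathrm{BR}_T\}$. In round $t$, the easy type contributes at least $w(q_t^\circ)/4+y(q_t^\circ)/8$ to the conditional regret. It contributes at least $w(q^\circ_t)/2$ to the refusal probability. Hence

$$\mathbb E_0\sum_tw(q_t^\circ)\le5V,\qquad \mathbb E_0\sum_ty(q_t^\circ)\le9R.$$

Combining these bounds with (12), (14) and (17) gives

$$5V+18\Delta_JR\ \ge\ \frac{JBk}{20\Delta_1}.$$

We have $k\ge K/2$. Also $B\ge\frac1{100}\log(1+n)\ge\frac1{200}\log N$, by concavity and $(n+1)^2\ge N$. The right side is therefore at least $c_1JDT/R=c_1JW_0u$ for a universal $c_1>0$.

On the left side, $\Delta_JR\le672\sqrt u\,R^2/T=672W_0u^{-3/2}$. For $u_0$ large enough, it follows that $V\ge c_1JW_0u/10$. Finally, $n\ge\sqrt N/2$, so $J$ is at least a universal multiple of $\min\{\log u,\sqrt N\}$. ∎

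## B Deferred Details for Section 4

### B.1 Proof of Lemma 1

Let $z\in\mathcal Z$ and $S=\sum_az_a$. Concavity of the logarithm gives $S-\eta\log S\le\sum_a\psi(z_a)\le1$. If $S>1$, then $\eta\log S<S-1$, a contradiction. So $z$ is a lottery.

Suppose $\bar v>0$. The function $\psi$ is strictly convex and increases on $[\eta/K,\infty)$, and $\psi(1/K)=1/K$. At $\lambda=\bar v/(1-\eta)$, every coordinate in (5) lies in $[\eta/K,1/K]$, so $\sum_a\psi(z_a)\le1$. As $\lambda\downarrow\bar v$, this sum tends to infinity. By continuity, the required $\lambda$ exists.

The strictly concave function $x\mapsto xv_a-\lambda\psi(x)$ has derivative $v_a-\lambda+\lambda\eta/(Kx)$. Its unique maximizer on $[\tau/K,\infty)$ is therefore $z_a$. For every $z'\in\mathcal Z$,

$$\langle z',v\rangle\le\langle z',v\rangle+\lambda\Big(1-\sum_a\psi(z'_a)\Big)\le\langle z,v\rangle,$$

with equality throughout only if $z'=z$. Hence $z$ is the unique maximizer.

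Since $\sum_a\psi(z_a)=1$, we have
$$w(z)=\frac\eta K\sum_a\log\frac1{Kz_a}\le\eta\log\frac1\tau.$$
The second bound in (6) is immediate when $z_a=\tau/K$. Otherwise $z_a>\eta/K$, which forces $v_a>0$. Then $\lambda(\bar v-v_a)\le\bar v(\lambda-v_a)$, so $z_a(\bar v-v_a)\le\eta\bar v/K\le\tau\bar v/K$.

Suppose $\bar v=0$. Then $z=z(v')$ equals $\tau/K$ wherever $v_a<0$. This gives optimality and the second bound in (6). The first bound is inherited from $v'$. Note also that $z(0)$ is the uniform distribution. ∎

### B.2 Proof of Theorem 2

By Lemma 1, $q(v)$ maximizes $\langle\cdot,v\rangle$ over $\mathcal Q_{\eta,p}$. Every report yields an element of this menu, so LBR is strategyproof. For $v\in[0,1]^K$ and $q=q(v)$, (6) gives $w(q)\le\omega$ and

$$\langle q,v\rangle=\bar v-w(q)\bar v-p\sum_az_a(\bar v-v_a)\ge(1-\omega-\eta)\bar v.\tag{18}$$

Here $\omega+\eta\le\eta\log(e/\eta)\le1$. The regret bound rests on the following one-round inequality.

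**Lemma 2.** *For $f,v\in[0,1]^K$ and $q=q(v)$,*
$$\bar f-\langle q,f\rangle\le(3\eta+\omega)\bar f+\frac{2K}{p\eta}\,h(q;f,v).$$

*Proof.* Write $h_a=(\sqrt{f_a}-\sqrt{v_a})^2$ and $h=h(q;f,v)$. We use

$$(x+y)^2\le\frac{x^2}\alpha+\frac{y^2}{1-\alpha}\qquad(0<\alpha<1).\tag{19}$$

Suppose $\bar v>0$. Apply (19) with $x=\sqrt{v_a}$, $y=\sqrt{f_a}-\sqrt{v_a}$ and $\alpha=v_a/\lambda$. Then use (5) and $q_a\ge pz_a$. This gives

$$f_a\le\lambda+\frac{\lambda}{\lambda-v_a}h_a\le\frac{\bar v}{1-\eta}+\frac K{p\eta}q_ah_a.$$

If $v_a=0$, which includes the case $v=0$, the outer inequality still holds, because $f_a=h_a$ and $q_a\ge p\eta/K$. Hence

$$(1-\eta)\bar f\le\bar v+\frac K{p\eta}h.\tag{20}$$

Next apply (19) with $x=\sqrt{f_a}$, $y=\sqrt{v_a}-\sqrt{f_a}$ and $\alpha=1-\eta$. Summing with weights $q_a$ gives

$$(1-\eta)\langle q,v\rangle\le\langle q,f\rangle+h/\eta.\tag{21}$$

Chaining (20), (18) and (21), we obtain
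$$(1-\eta)^2(1-\omega-\eta)\bar f\le\langle q,f\rangle+\frac{K+1}{p\eta}h.$$
The coefficient on the left is at least $1-3\eta-\omega$. ∎

Apply Lemma 2 with $f=f^*(I_t,\cdot)$ and $v=\hat f_t(I_t,\cdot)$. Taking expectations and summing over $t$ gives (7). The bound $\mathbb E\sum_t\mathrm{err}_t(f^*)\le H$ follows from Lemma 5 in the frequentist model and from Lemma 6 in the Bayesian model. The last claim follows by substitution. ∎

### B.3 Proof of Theorem 3

**Part (a).** Let $U=(T/D)^{1/6}$, so that $R_0=W_0U^2$ and $R_0/U=\sqrt{DT}$. Define $u_1,u_2\ge1$ by

$$u_1\log u_1=W/W_0,\qquad u_2^2\log u_2=U^2,$$

and put $u_*=\min\{u_1,u_2\}$. Note that $u_2\le\max\{e,U\}$.

The solution $u\ge1$ of $u\log u=x$ is of order $(1+x)/\log(e+x)$, uniformly in $x\ge0$. Applying this to $u_1$ and to $u_2^2$ shows that the expression in (8) is of order $R_0/u_*$. The definitions also give

$$W_0u_*\log u_*=\min\{W,\ R_0/u_*\}.\tag{22}$$

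*Upper bound.* Let $u=\max\{1,u_*/3\}$, so that $1\le u\le U$. Take
$$\eta=\frac1{U^2u},\qquad p=\frac{u^2}{U^2}.$$
Then $\eta<1$ and $\eta\le p\le1$. Moreover,

$$\eta T=\frac D{p\eta}=\frac{R_0}u,\qquad \omega T=3W_0u\log u\le W_0u_*\log u_*.$$

Theorem 2 and (22) give $W_T\le W$ and $\mathrm{BR}_T\le5R_0/u+R_0/u_*\le16R_0/u_*$.

*Lower bound.* Apply Theorem 1 with $u=Cu_*$, where $C=\max\{u_0,2/c\}$. Since $\log u_*\le\max\{1,\log U\}\le\sqrt N$, we have $\min\{\log u,\sqrt N\}\ge\max\{1,\log u_*\}$. A strategyproof policy with $W_T\le W$ and $\mathrm{BR}_T\le R_0/u$ would therefore force

$$\min\{W,R_0/u_*\}\ge2W_0u_*\max\{1,\log u_*\}.$$

This contradicts (22). Thus $\mathfrak R_N(W)\ge R_0/(Cu_*)$.

**Part (b).** *Upper bound.* We may assume $W\le T$. Let $D'=K(1+d\log(T+1))$. If $T\ge2D'$, repeat the upper-bound argument above with $D'$ in place of $D$. Otherwise take $p=\eta=1/2$, which never refuses, and use $\mathrm{BR}_T\le T\le\sqrt{2D'T}$.

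*Lower bound.* Let $g=\lfloor d/2\rfloor$, $T'=T/g$ and $u\ge u_0$. Let $R_0'$ and $W_0'$ be the quantities (3) for size $K\log2$ and horizon $T'$. Then $gR_0'=\Theta(R_0)$ and $gW'_0=\Theta(W_0)$.

Build the instance of Appendix A.1 with $N=2$ and with $T'$ in place of $T$. Take $g$ copies with independent priors, and let each agent belong to a uniformly random copy. The resulting functions lie in a linear class of dimension $2g\le d$. Each copy has two features, namely the values of its two functions, and $\Theta$ is a product of $g$ segments.

Suppose a strategyproof policy has $W_T\le W$ and $\mathrm{BR}_T\le gR'_0/(3u)$. By Markov's inequality, some copy contributes at most $R_0'/u$ regret and at most $3W/g$ refusals.

Apply Appendix A.2 to this copy, counting regret and refusals only on its types. Let $\mathbb P_0$ and $\mathbb P_{1,1}$ be the laws of the full history given this copy's function. The posterior factorizes over copies, and the likelihood ratio involves only this copy's rewards. So (11), (12) and (13) are unchanged.

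Each arrival probability is now divided by $g$. This divides $\iota_{1,t}$, the per-round regrets and the refusal probabilities by $g$. Step 2 is otherwise unchanged. In Step 3, the factor turns $\Delta_1T$ into $\Delta_1T'$, so (16) and (17) hold as stated. In Step 4, the factor cancels. We obtain

$$\min\{R_0'/u,\ 3W/g\}\ge cW_0'u .$$

This fails for $u=C'\min\{(T/D)^{1/6},\,1+W/W_0\}$ with a large universal constant $C'$. Hence
$$\mathfrak R_d^{\rm lin}(W)=\Omega(R_0/u)=\Omega\Big(\sqrt{DT}+\frac{DT}{W+W_0}\Big).\qquad∎$$

### B.4 Proof of Theorem 4

We first show that LBR separates functions that disagree about the best action.

**Lemma 3.** *Let $p=1$, $\eta\le1/2$, $f,g,v\in[0,1]^K$ and $q=q(v)$. If $a$ maximizes $g$, then*
$$\bar f-f_a\le9\eta+24\epsilon,\qquad\text{where }\epsilon=\frac K\eta\big(h(q;f,v)+h(q;g,v)\big).$$

*Proof.* Suppose $v\ne0$, and put $\gamma_i=\lambda-v_i\in(0,\lambda]$. By (5), $h_i:=(\sqrt{f_i}-\sqrt{v_i})^2\le\epsilon\gamma_i/\lambda$. Therefore

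$$|f_i-v_i|\le h_i+2\sqrt{v_ih_i}\le\epsilon+2\sqrt{\epsilon\gamma_i}\le3\epsilon+\gamma_i/2.$$

If $v=0$, then $q$ is uniform, and the outer inequality holds with $\lambda=\gamma_i=0$. In both cases,

$$\gamma_i/2-3\epsilon\le\lambda-f_i\le3\gamma_i/2+3\epsilon,$$

and the same bounds hold for $g$.

Let $b$ maximize $v$, so that $\gamma_b\le\eta/(1-\eta)\le2\eta$. From $g_a\ge g_b$ we get $\gamma_a\le3\gamma_b+12\epsilon\le6\eta+12\epsilon$. Hence
$$\bar f-f_a=(\bar f-\lambda)+(\lambda-f_a)\le6\epsilon+\tfrac32\gamma_a\le9\eta+24\epsilon.\qquad∎$$

The gate does not depend on the current report. Both greedy play and LBR are strategyproof, so gated LBR is strategyproof.

**Problem-independent bound.** By Lemma 5 and Markov's inequality, $\sum_t\mathrm{err}_t(f^*)\le H'$ with probability at least $1-1/T$. The complement contributes at most $1$ to the regret, so we work on this event. Then $f^*\in\mathcal C_t$ for all $t$, and closed rounds have zero regret.

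Let $A=KH'$, and let $n$ be the number of open rounds. We may assume $n\ge1$. Since $A\ge4\Lambda$, we have $\log(1/\eta_i)\le\Lambda$. By Lemma 2, the conditional regrets sum to at most

$$4\Lambda\sum_{i\le n}\eta_i+\frac{2A}{\eta_n}\le10\sqrt{An\Lambda}+4A.$$

They also sum to at most $n$, and $\min\{n,4A\}\le2\sqrt{An}$. Their sum is therefore at most $12\sqrt{An\Lambda}$. Using $n\le T$ proves the first claim.

**Problem-dependent bound.** Let $\Gamma=\beta_{\min}\Delta_{\min}$ and $n_0=324A/(\Lambda\Gamma^2)\ge1$. If $n\le4n_0$, then $\sqrt{An\Lambda}\le36A/\Gamma$, and we are done. Assume $n>4n_0$.

Call a function $g$ *bad* if, for some type, one of its best actions is suboptimal under $f^*$. In an open round, $\mathcal C_t\cup\{\hat f_t\}$ contains a bad function. Otherwise all its members would share the unique optimal actions of $f^*$, and the round would be closed.

Suppose $t$ is the $i$-th open round and $i\ge n_0$. Then $9\eta_i\le\Delta_{\min}/2$. Apply Lemma 3 at a type that makes $g$ bad. For every bad $g$, this gives

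$$\mathrm{err}_t(f^*)+\mathrm{err}_t(g)\ge\frac{\Gamma\eta_n}{48K}.\tag{23}$$

Let $t^\circ$ be the last round in which $\mathcal C_t$ contains a bad function, and let $g^\circ$ be such a function. Put $t^\circ=0$ if there is no such round. We sum (23) over the open rounds of index at least $n_0$, omitting $t^\circ$.

- Before $t^\circ$, use $g=g^\circ$. Its errors sum to at most $H'$, because $g^\circ\in\mathcal C_{t^\circ}$.
- After $t^\circ$, use $g=\hat f_t$. It must be bad, and its error is zero.

At least $n-n_0-1\ge n/2$ rounds are included, so $n\eta_n\Gamma/(96K)\le2H'$. Since $\eta_n=\sqrt{A/(n\Lambda)}$, this reads $\sqrt{An\Lambda}\le192A\Lambda/\Gamma$. ∎

## C Deferred Details for Section 5

### C.1 Proof of Theorem 5

By Lemma 1, $q(v_t)$ is optimal for the agent and refuses with probability at most $\omega$. Apply Lemma 2 with $f=f^*(I_t,\cdot)$ and $v=v_t$, and sum over $t$. Lemma 6 bounds the expected sum of the error terms by $H$. ∎

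### C.2 Proof of Theorem 6

Write $\tilde v=v-\langle o,v\rangle\mathbf 1$ and $\tilde v_{\max}=\max_a\tilde v_a\ge0$. An agent with estimate $v$ values the lottery $z'+w(z')o$ at $\langle o,v\rangle+\langle z',\tilde v\rangle$. By Lemma 1, truthful reporting maximizes this value. The lottery (9) has total mass one, so there are no refusals.

Fix a round with true means $f$ and estimate $v$. Put

$$\delta=\|f-v\|_\infty,\qquad E=\sum_aq_a(f_a-v_a)^2\ge\frac\eta K\delta^2,\qquad \kappa=\eta\log\frac e\eta\le1.$$

The entries of $f$ differ by at most $L$. Hence $s\le L$, and the entries of $v$ differ by at most $L+2\delta$. By (6) with $\tau=\eta$,

$$\bar v-\langle q,v\rangle=\sum_az_a(\bar v-v_a)+w(z)\tilde v_{\max}\le\kappa(L+2\delta).\tag{24}$$

*Case $\delta>s/4$.* By (24),

$$\bar f-\langle q,f\rangle\le\kappa L+4\delta\le\kappa L+\frac{16\delta^2}s\le\kappa L+\frac{16K}{\eta s}E.$$

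*Case $\delta\le s/4$.* Condition (10) gives $\tilde v_{\max}\ge s/2$, and also $\tilde v_{\max}\le3L/2$. Hence $\lambda\ge s/2$ and $\lambda-\tilde v_{\max}\le3\eta L$. Let $a$ maximize $f$, and put $\gamma=\lambda-\tilde v_a>0$. By (5), $1/\gamma\le2Kq_a/(\eta s)$. Therefore

$$\bar f\le v_a+\gamma+\frac{(f_a-v_a)^2}{4\gamma}\le\bar v+3\eta L+\frac K{2\eta s}E.$$

Also $\langle q,v-f\rangle\le\sqrt E\le\eta s+E/(4\eta s)$. Adding these two bounds to (24) gives
$$\bar f-\langle q,f\rangle\le6\kappa L+\frac{K}{\eta s}E.$$

In both cases, the round's regret is at most $6\kappa L+16KE/(\eta s)$. Summing over rounds and applying Lemma 7 proves the bound. The tuned rate follows by substitution, or from $R_T\le LT$ when $\eta=1/2$. ∎

## D Technical Lemmas

These estimation bounds are standard, and we include proofs for completeness. Lemma 4 follows Blum & Kalai (1999). Lemma 5 uses the exponential-moment argument of Zhang (2006). Lemma 7 uses a recursion from Dani et al. (2008). Reports are truthful throughout.

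**Lemma 4.** *A $d$-dimensional linear class has complexity $1+d\log(T+1)$.*

*Proof.* Let $\mu$ be uniform on $\Theta$ within its affine hull, and put $\alpha=1/(T+1)$. Let $f$ have parameter $\theta$. The set $(1-\alpha)\theta+\alpha\Theta$ has measure at least $\alpha^d$. Each function $g$ from this set satisfies $g\ge(1-\alpha)f$ and $1-g\ge(1-\alpha)(1-f)$. Hence $\ell(g,r)\ge(1-\alpha)\ell(f,r)$. Finally, $(1-\alpha)^T\ge1/e$. ∎

Let $\hat f^\mu_t$ denote the estimate (2). Since $\ell(\cdot,r)$ is concave, Jensen's inequality, telescoping and (1) give

$$\prod_{t\le T}\ell(\hat f^\mu_t(I_t,A_t),r_t)\ge e^{-H}\prod_{t\le T}\ell(f^*(I_t,A_t),r_t).\tag{25}$$

The right side is positive almost surely.

**Lemma 5.** *In the frequentist model, $\mathbb E\exp\big(\frac12\sum_t\mathrm{err}_t(f^*)\big)\le e^{H/2}$. In particular, $\mathbb E\sum_t\mathrm{err}_t(f^*)\le H$.*

*Proof.* Put $y=f^*(I_t,A_t)$, $\hat y=\hat f_t(I_t,A_t)$ and $X_t=\sqrt{\ell(\hat y,r_t)/\ell(y,r_t)}$. For $y\in(0,1)$, the weighted AM–GM inequality gives
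$$X_t\le r_t\sqrt{\hat y/y}+(1-r_t)\sqrt{(1-\hat y)/(1-y)}.$$
Hence

$$\mathbb E[X_t\mid\mathcal F_t,I_t,A_t]\le\sqrt{y\hat y}+\sqrt{(1-y)(1-\hat y)}\le1-\tfrac12\big(\sqrt y-\sqrt{\hat y}\big)^2.$$

For $y\in\{0,1\}$, we have $r_t=y$ almost surely, and the same bound holds. Thus $\mathbb E[X_t\mid\mathcal F_t]\le e^{-\mathrm{err}_t(f^*)/2}$, and so $\mathbb E\prod_tX_te^{\mathrm{err}_t(f^*)/2}\le1$. By (25), $\prod_tX_t\ge e^{-H/2}$. This proves the first claim, and Jensen's inequality gives the second. ∎

**Lemma 6.** *In the Bayesian model, let $v_t=\mathbb E[f^*(I_t,\cdot)\mid\mathcal F_t,I_t,\Xi_t]$, where the signals may be empty. Suppose $A_t$ is drawn with fresh randomness from a lottery $q_t$ determined by $(\mathcal F_t,I_t,\Xi_t)$. Then $\mathbb E\sum_th(q_t;f^*(I_t,\cdot),v_t)\le H$.*

*Proof.* Put $v_t(\bot)=0$. Then $v_t(A_t)$ is the probability that $r_t=1$ given $(\mathcal F_t,I_t,\Xi_t,A_t)$. It therefore minimizes expected logarithmic loss among all predictions based on this information, including $\hat f_t^\mu(I_t,A_t)$. Also, $(\sqrt y-\sqrt{y'})^2$ is at most the relative entropy between $\mathrm{Ber}(y)$ and $\mathrm{Ber}(y')$. Hence

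$$\mathbb E\,h(q_t;f^*(I_t,\cdot),v_t)\le\mathbb E\log\frac{\ell(f^*(I_t,A_t),r_t)}{\ell(v_t(A_t),r_t)}\le\mathbb E\log\frac{\ell(f^*(I_t,A_t),r_t)}{\ell(\hat f^\mu_t(I_t,A_t),r_t)}.$$

Sum over $t$ and apply (25). ∎

**Lemma 7.** *In the setting of Theorem 6, let $\phi_t=\phi(I_t,A_t)$, $V_t=\lambda_0I+\sum_{i<t}\phi_i\phi_i^\top$ and $\hat\theta_t=V_t^{-1}\sum_{i<t}\phi_ir_i$. Then $\mathbb E\sum_t\langle\phi_t,\hat\theta_t-\theta^*\rangle^2\le H_2$.*

*Proof.* Let $\varepsilon_t$ be the noise, and put
$$\delta_t=\langle\phi_t,\hat\theta_t-\theta^*\rangle,\qquad x_t=\|\phi_t\|_{V_t^{-1}}^2\le1,\qquad Q_t=\|\hat\theta_t-\theta^*\|_{V_t}^2.$$
We have $V_{t+1}(\hat\theta_{t+1}-\theta^*)=V_t(\hat\theta_t-\theta^*)+\phi_t\varepsilon_t$. The Sherman–Morrison formula then gives

$$Q_{t+1}=Q_t+\frac{2\varepsilon_t\delta_t+\varepsilon_t^2x_t-\delta_t^2}{1+x_t}.$$

The noise has conditional mean zero and conditional variance at most $\sigma^2$. Moreover, $Q_1\le\lambda_0L^2/4$, $Q_{T+1}\ge0$, and

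$$\sum_t\frac{x_t}{1+x_t}\le\sum_t\log(1+x_t)=\log\frac{\det V_{T+1}}{\det V_1}\le d\log\Big(1+\frac T{\lambda_0d}\Big).$$

Taking expectations, summing over $t$ and using $1+x_t\le2$ proves the claim. ∎
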